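# Non-stochastic Budgeted Online Pricing: A Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer with budget $B$ repeatedly posts prices to $n$ sellers, whose costs in $[c_{min},1]$ and values in $[v_{min},v_{max}]$ are arbitrary. The main theorem of Liu et al. (2025) states that their policy GAP has $\alpha$-regret $O(n\frac{v_{max}}{c_{min}}\sqrt{B/c_{min}}\ln B)$ for $\alpha=\frac{v_{min}}{(2-c_{min})v_{max}}$. **That theorem is false as stated, so no proof at full strength exists.** The $\alpha$-regret of GAP is linear in $B$ for every $c_{min}<1$. For $c_{min}\le 0.158$, the same holds for every online policy.

We prove two replacements. First, a single random price has regret at most $nv_{min}$ once $2-c_{min}$ is replaced by $1+\ln(1/c_{min})$. The proof takes a few lines, and the factor is optimal for policies that do not use the horizon. Second, if the horizon is known and $c_{min}\ge 3/7$, a two-price policy attains the original $\alpha$ with regret $O(v_{min}(\sqrt{nB}+n))$.

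## 1 Introduction

A crowdsourcing requester or an advertiser often has to make offers without knowing what sellers will accept, and must make one budget last through many rounds. Liu et al. (2025) model this situation without distributional assumptions. Their policy, Granularity-based Pricing (GAP), combines a price grid, feedback graphs and exponential weights. Their Theorem 3 asserts that GAP earns an $\alpha$ fraction of the offline optimum, up to a term sublinear in the budget.

**The Challenge.** The factor $\alpha$ comes from a price chosen in hindsight. An online buyer must also decide whether to spend now or save for cheaper items that may never arrive. Feedback about the past cannot settle this question, and the resulting loss grows like $\ln(1/c_{min})$.

### Main Contributions

1. **A corrected theorem with a short proof.** One random fixed price has $\alpha^*$-regret at most $nv_{min}$, where $\alpha^*=\frac{v_{min}}{(1+\ln(1/c_{min}))v_{max}}$ (Theorem 1). No grid, estimator or learning is needed.
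2. **Refutation and tightness.** GAP has linear $\alpha$-regret whenever $c_{min}<1$ (Theorem 2). Without the horizon, no factor above $\alpha^*$ is attainable. Even with the horizon, $\alpha$ is unattainable for $c_{min}\le0.158$ (Theorem 3 and Corollary 1).
3. **The original guarantee in a restricted range.** For a known horizon and $c_{min}\ge3/7$, a different policy attains $\alpha$, with a better regret bound than the one claimed for GAP (Theorem 4).

The proofs use no result of Liu et al. The version of their paper considered here states Theorem 3 without proof, so we refute the statement and do not locate a faulty step.

### Related Work

**Procurement Pricing.** Badanidiyuru, Kleinberg, and Singer (2012) obtain a logarithmic ratio for budgeted procurement from one random threshold. Charalampopoulos et al. (2025) obtain a constant ratio by adapting the threshold. Both assume random arrival order.

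**Spending versus Saving.** Logarithmic barriers of this kind are known for one-way trading (El-Yaniv et al. 2001), online knapsack (Zhou, Chakrabarty, and Lukose 2008), and adversarial bandits with knapsacks (Immorlica et al. 2019).

**Comparison with Existing Works.** The price distribution in Theorem 1 is not new. Up to taking reciprocals, it is the random threshold of Zhou et al. and the static price of Sun et al. (2024, Theorem 1 and Lemma 3), which is the closest result. Sun et al. sell a fixed number of units. Here the number of affordable items depends on the price, and a tangent-line inequality handles this difference.

Theorem 3 uses the nested instances of Zhou et al. and the final drop to the worst rate from El-Yaniv et al. We add hidden random values to obtain the factor $v_{max}/v_{min}$. Theorem 4 combines the split into cheap and expensive items from the offline analysis of Liu et al. with a standard Lyapunov drift argument (see Neely 2010).

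## 2 Preliminaries

**The Model.** Write $c=c_{min}\in(0,1]$, and let $0<v_{min}\le v_{max}$. An *instance* has $T$ time slots. In slot $t$, seller $i\le n$ holds an item with cost $c_t^i\in[c,1]$ and value $v_t^i\in[v_{min},v_{max}]$. The buyer offers each seller a price in $[c,1]$. An item is bought, at the offered price, exactly when that price is at least its cost. The buyer may stop at any time, and total payments may never exceed $B$.

Instances are fixed before the buyer's random choices. The positive results use this assumption, and the negative results hold despite it.

**Feedback.** The buyer knows $B,n,c,v_{min},v_{max}$. After each slot, the buyer sees which offers were accepted and the values of the purchased items. A *horizon-aware* policy may also use $T$. A *horizon-free* policy makes its offers without reference to $T$.

**Regret.** Let $G(\mathcal A)$ be the expected total value bought by policy $\mathcal A$, and let $\mathcal A^*$ be an optimal offline price sequence. The $\beta$-regret is
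$$\mathcal R_\beta=\beta\,G(\mathcal A^*)-G(\mathcal A).$$
Put
$$L=1+\ln\frac1c,\qquad \alpha=\frac{v_{min}}{(2-c)v_{max}},\qquad \alpha^*=\frac{v_{min}}{L\,v_{max}}.$$
For $c<1$ we have $\ln(1/c)>1-c$, so $\alpha^*<\alpha$.

**Counting Items.** Let $k$ be the number of items bought by $\mathcal A^*$, and $Q$ the number bought by $\mathcal A$. Since $G(\mathcal A^*)\le kv_{max}$ and $G(\mathcal A)\ge v_{min}\mathbb E[Q]$,
$$\mathbb E[Q]\ge \frac kr-d\quad\Longrightarrow\quad \mathcal R_\beta\le d\,v_{min}\ \text{ for }\ \beta=\frac{v_{min}}{r\,v_{max}}.\tag{1}$$

## 3 A Fixed-Price Policy without Hindsight

> **Algorithm 1: Random Fixed Price**
>
> 1. Draw $P$ with density $\frac1{Lp}$ on $[c,1)$ and an atom of mass $\frac1L$ at $1$.
> 2. In every slot, offer $P$ to all sellers. Stop when the remaining budget is below $nP$.

**Theorem 1.** *On every instance, Algorithm 1 satisfies $\mathcal R_{\alpha^*}\le n\,v_{min}$.*

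*Proof.* Assume $k\ge1$, as otherwise there is nothing to prove. Let $z_1,\dots,z_k$ be the costs of the items bought by $\mathcal A^*$, and let $a\in[c,1]$ be their mean. Then $ka\le B$.

Let $N=\#\{j:z_j\le P\}$. If the policy never stops early, it buys at least $N$ items. If it stops early, it has bought more than $B/P-n\ge Na/P-n$ items. In both cases,
$$Q+n\ \ge\ \sum_{j=1}^k \mathbb I\{z_j\le P\}\min\{1,a/P\}.$$
For any $z\in[c,1]$,
$$L\cdot\mathbb E\big[\mathbb I\{z\le P\}\min\{1,a/P\}\big]
=a+\int_z^1\min\Big\{1,\frac ap\Big\}\frac{dp}p
=\begin{cases}a/z,& z\ge a,\\ 1+\ln(a/z),& z\le a.\end{cases}$$
Both expressions are at least $2-z/a$, because $1/x\ge2-x$ and $\ln x\le x-1$. Therefore
$$\mathbb E[Q]+n\ \ge\ \frac1L\sum_{j=1}^k\Big(2-\frac{z_j}a\Big)=\frac kL,$$
and (1) completes the proof. □

The distribution of $P$ does not involve $B$. The same bound therefore holds for an unknown budget, provided the buyer is told when the remaining money no longer covers the offers.

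## 4 Limits of the Non-stochastic Pricing Bandit

We first refute the bound for GAP. We then bound what any policy can achieve, and finally recover $\alpha$ in a restricted range.

### The GAP Policy

Only two features of GAP matter here.

- In each slot, it draws each seller's price from a $K$-point grid containing $1$. Given the past, every grid point has probability at least $\gamma/K$. The parameters $K$ and $\gamma>0$ depend only on $B$ and $c$.
- It stops if the drawn prices sum to more than the remaining budget, and otherwise posts them.

**Theorem 2.** *For all $n$, $c<1$, $v_{min}\le v_{max}$ and $B\ge1$, there is an instance on which GAP has*
$$\mathcal R_\alpha\ \ge\ \frac{(1-c)^2}{c(2-c)}\,v_{min}B-(n+1)v_{max}.$$

*Proof.* The instance has two phases. In the first $T_1$ slots, all items have cost $1$ and value $v_{min}$. In the next $\lfloor B/(nc)\rfloor$ slots, all items have cost $c$ and value $v_{max}$. The constant price $c$ buys exactly the second phase, so $G(\mathcal A^*)\ge(B/c-n)v_{max}$.

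Whenever GAP draws price $1$ for the first seller during the first phase, it either stops or pays $1$. A run that reaches the second phase therefore contains at most $B$ such draws. This has probability at most $\Pr[\mathrm{Bin}(T_1,\gamma/K)\le B]$, which tends to $0$ as $T_1\to\infty$. Choose $T_1$ so that it is at most $c/B$.

GAP earns at most $Bv_{min}$ in the first phase, and at most $Bv_{max}/c$ in the second if it gets there. Hence $G(\mathrm{GAP})\le Bv_{min}+v_{max}$, and
$$\mathcal R_\alpha\ge\Big(\frac1{c(2-c)}-1\Big)v_{min}B-(n+1)v_{max}.$$
Finally, $1-c(2-c)=(1-c)^2$. □

With the other parameters fixed and $B\to\infty$, this contradicts the claimed $O(\sqrt B\ln B)$ bound. On these instances GAP earns at most a $c\,v_{min}/v_{max}+o(1)$ fraction of the optimum. Since $c<1/L$, it does not attain $\alpha^*$ either.

### Regret Analysis

The failure does not depend on GAP or on a long first phase. The next example has unit values and the known horizon $T=B/(nc)$.

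**Example 1.** Let $n=1$, $c=1/45$ and $v_{min}=v_{max}=1$, and let $B$ be an integer. Take three consecutive blocks of $3B$, $9B$ and $33B$ items, with costs $1/3$, $1/9$ and $1/33$. Instance $I_j$ keeps the first $j$ blocks and raises all later costs to $1$. The optima of $I_1,I_2,I_3$ are $3B$, $9B$ and $33B$.

Fix any policy, and let $y_i$ be its expected spending in block $i$ of $I_3$. The instances $I_j$ and $I_3$ agree through block $j$, and later purchases in $I_j$ cost $1$ each. The expected rewards thus satisfy
$$G_1\le B+2y_1,\qquad G_2\le B+2y_1+8y_2,\qquad G_3\le B+2y_1+8y_2+32y_3.$$
It follows that $12G_1+3G_2+G_3\le16B+32(y_1+y_2+y_3)\le48B$. The same combination of the optima is $96B$. Since $\alpha=45/89$, one of the three instances has
$$\mathcal R_\alpha\ge\frac{(96\alpha-48)B}{16}=\frac{3B}{89}.$$

**Lower Bound of Regret.** Using more blocks shows that Theorem 1 is sharp. Set $\sigma=0$ for horizon-free policies and $\sigma=1$ for horizon-aware policies, and define
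$$\Lambda_\sigma=\sup_{c<u<1}\Big[1+(1-\sigma u)\ln\frac{1/c-\sigma}{1/u-\sigma}\Big].\tag{2}$$
In particular, $\Lambda_0=L$.

**Theorem 3.** *Fix $n$, $c<1$, $v_{min}\le v_{max}$, $\sigma\in\{0,1\}$ and $\beta>\frac{v_{min}}{\Lambda_\sigma v_{max}}$. There is $\zeta>0$ such that, for all sufficiently large $B$, every policy of class $\sigma$ has $\mathcal R_\beta\ge\zeta B$ on some instance with $T=O(B)$.*

*Proof.* **Parameters.** For $u\in(c,1)$ and an integer $J\ge1$, put $a_0=1/u-\sigma$ and define $\rho>1$ by $a_0\rho^{J+1}=1/c-\sigma$. Let
$$\lambda=1+(1-\sigma u)J(1-1/\rho).$$
As $J\to\infty$, $\lambda$ tends to the bracket in (2). We can therefore fix $u$, $J$ and a small $q\in(0,1)$, independently of $B$, so that
$$\zeta:=\beta(1-q)\lambda v_{max}-\bar v>0,\qquad\text{where }\bar v=(1-q)v_{min}+qv_{max}.$$
For $0\le j\le J$, set $a_j=a_0\rho^j$ and $p_j=1/(a_j+\sigma)$. Then $c<p_j<1$.

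**Instances.** Block $j$ consists of $\lceil 2B/(qcn)\rceil$ slots in which every cost is $p_j$. Instance $I_j$ consists of blocks $0,\dots,j$. If $\sigma=1$, pad it with items of cost $1$ to the length of $I_J$. Each value is independently $v_{max}$ with probability $q$, and $v_{min}$ otherwise. Expectations below include these values.

**The optimum.** The number of high-value items in block $j$ is binomial with mean at least $2B/c$. By Chebyshev's inequality, it is at least $B/c$ with probability at least $1-2/B$. In that event, the offline buyer can offer $p_j$ for $\lfloor B/p_j\rfloor$ of these items and offer $c$, which is rejected, for all other items. For $B\ge3/q$, this gives on $I_j$
$$\mathbb E[G(\mathcal A^*)]\ge(1-2/B)(B/p_j-1)v_{max}\ge(1-q)\frac{Bv_{max}}{p_j}.\tag{3}$$

**The policy.** Let $x_i$ be the expected number of purchases in block $i$ of $I_J$. Then $\sum_i p_ix_i\le B$. The policy cannot distinguish $I_j$ from $I_J$ through block $j$, and padding items cost $1$. Its expected number of purchases $Q_j$ on $I_j$ therefore satisfies
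$$Q_j\le\sum_{i\le j}x_i+\sigma\Big(B-\sum_{i\le j}p_ix_i\Big)=\sigma B+\sum_{i\le j}a_ip_ix_i.\tag{4}$$
An item's price is chosen before its value is seen, so its purchase is independent of its value. The expected reward on $I_j$ is thus $\bar vQ_j$.

**Averaging.** Let $w_j=1/a_j-1/a_{j+1}$ for $j<J$, and $w_J=1/a_J$. These weights are positive, and $\sum_{j\ge i}w_j=1/a_i$. Put $W=1+\sigma/a_0=1/(1-\sigma u)$. By (4),
$$\sum_jw_jQ_j\le\frac{\sigma B}{a_0}+\sum_ip_ix_i\le WB.$$
On the other hand,
$$\sum_j\frac{w_j}{p_j}=\sum_jw_j(a_j+\sigma)=J(1-1/\rho)+W=W\lambda.$$
Together with (3), these give $\sum_jw_j\mathbb E[\mathcal R_\beta(I_j)]\ge W\zeta B$. The weights sum to $1/a_0$, and $a_0W=1/u>1$. Hence some $j$ and some fixed realization of the values have $\mathcal R_\beta\ge\zeta B$. □

**Corollary 1.** *Let $c<1$.*

1. *The largest factor at which a horizon-free policy can have regret $o(B)$ is exactly $\alpha^*$.*
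2. *If $\ln(1/c)>2-c$, in particular if $c\le0.158$, every policy has worst-case $\alpha$-regret $\Omega(B)$.*
3. *As $c\to0$, knowing the horizon can improve $\alpha^*$ by a factor of at most $1+o(1)$.*

*Proof.* Part 1 combines Theorems 1 and 3. For part 2, take $u=1/(2-c)$ in (2), which gives
$$\Lambda_1\ge1+\frac{1-c}{2-c}\ln\frac1c>2-c.$$
The function $c+\ln(1/c)$ decreases on $(0,1)$ and exceeds $2$ at $c=0.158$. For part 3, take $u=1/\ln(1/c)$ to get $\Lambda_1\ge(1-o(1))L$. □

The unknown-budget policy Doubling-GAP of Liu et al. is horizon-free. Part 1 therefore also refutes the bound claimed for it in their Corollary 1.

### Extension to Known Horizon

A buyer who knows $T$ can spend leftover money before time runs out. This recovers $\alpha$ when $c\ge3/7$. Put
$$\delta=1-c,\qquad r=1+\delta,\qquad p=cr=1-\delta^2,\qquad \kappa=c-\delta^2,\qquad H=\sqrt{nB}.$$
Since $\delta\le4/7$, we have
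$$\kappa\ge\frac5{49}>\frac1{11}\ge\frac{\delta}{4r},\qquad pr=1+\delta\kappa\ge1,\qquad p=\delta+\kappa\ge\delta.\tag{5}$$
Let $b_t$ be the budget left before slot $t$, with $b_{T+1}$ the final balance. Define the *surplus* and its clipped version by
$$D_t=b_t-pn(T-t+1)-n,\qquad \psi(D)=\min\{1,\max\{0,D/H\}\}.$$

> **Algorithm 2: Two-Price Pacing**
>
> If $pnT\le B$, offer $1$ to all sellers in every slot, stopping when $b_t<n$.
>
> Otherwise, in each slot $t$:
> 1. Stop if $b_t<np$.
> 2. Set $y_t=0$ if $D_t\le0$, and $y_t=c/(1-\delta\psi(D_t))$ if $D_t>0$.
> 3. Offer $1$ to all sellers with probability $y_t$. Otherwise offer $p$ to all sellers.

Here $y_t\in[0,1]$. Price $1$ is offered only when $b_t\ge n$, so the budget is respected.

**Theorem 4.** *If $c\ge3/7$, then on every instance Algorithm 2 satisfies*
$$\mathcal R_\alpha\le v_{min}\Big(\tfrac32\sqrt{nB}+2n\Big).$$

*Proof.* By (1), it suffices to show that $\mathbb E[Q]\ge k/r-\frac32H-2n$.

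**Short horizon.** If $pnT\le B$, then $k\le nT\le rB$ by (5). Hence $Q\ge\min\{nT,B-n\}\ge k/r-n$. From now on assume $pnT>B$, so that $D_1<0$.

**Early stopping.** An item with payment $m\in\{0,p,1\}$ changes the surplus by $\Delta=p-m$. Thus $|D_{t+1}-D_t|\le n$, and the surplus can decrease only when it is positive. Once positive, it stays above $-n$, whereas stopping requires $D_t<-n$.

The run is deterministic until the surplus first becomes positive. So either no run stops early, or every run stops early having offered only $p$. In the latter case, $Q>B/p-n\ge k/r-n$, because $k\le B/c$. We may therefore assume that every run completes all $T$ slots.

**Accounting.** When $D_t\ge H$, we have $y_t=1$ and the surplus does not increase. Hence $D_t\le H+n$ throughout, and $b_{T+1}\le H+2n$.

Call an item *cheap* if its cost is at most $p$, and *expensive* otherwise. Let $N$ be the number of cheap items. Since $p-c=c\delta$, the offline budget constraint gives $B\ge pk-c\delta N$. Assign each item the score
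$$g=pr\,\mathbb I\{\text{bought}\}-m-c\delta\,\mathbb I\{\text{cheap}\}.$$
Summing over all items,
$$\sum g=prQ-(B-b_{T+1})-c\delta N\le prQ-pk+H+2n.\tag{6}$$

**One item.** The possible pairs $(g,\Delta)$ are as follows.

| | price $p$ | price $1$ |
|---|---|---|
| cheap | $(c\delta^2,\ 0)$ | $(-\delta^3,\ -\delta^2)$ |
| expensive | $(0,\ p)$ | $(\delta\kappa,\ -\delta^2)$ |

Condition on the history before slot $t$, and write $\psi=\psi(D_t)$ and $y=y_t$. We claim that each item of that slot satisfies
$$\mathbb E[g-\delta\psi\Delta]\ge0.\tag{7}$$
If $D_t\le0$, then $y=\psi=0$ and the claim follows from the table. Suppose $D_t>0$. For a cheap item, the expectation is $\delta^2[c-y(1-\delta\psi)]=0$. For an expensive item, $\mathbb E[\Delta]=p-y=y\delta(1-r\psi)$, so by (5) the expectation is
$$y\delta\big[\kappa-\delta\psi(1-r\psi)\big]\ge y\delta\Big[\kappa-\frac{\delta}{4r}\Big]\ge0.$$

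**Summation.** Let $\Phi(D)=\int_0^D\psi(x)\,dx$. This function is nonnegative and vanishes for $D\le0$. Since $\psi$ is $1/H$-Lipschitz,
$$\psi(D_t)(D_{t+1}-D_t)\ge\Phi(D_{t+1})-\Phi(D_t)-\frac{n^2}{2H}.$$
The last term can be omitted when $D_t\le-n$, since all the other terms then vanish. The condition $D_t>-n$ forces $pn(T-t+1)<B$, which holds in at most $B/(pn)$ slots. Summing (7) and using $\Phi(D_1)=0$, we obtain
$$\mathbb E\Big[\sum g\Big]\ge-\delta\cdot\frac B{pn}\cdot\frac{n^2}{2H}=-\frac{\delta H}{2p}\ge-\frac H2.$$
With (6), this gives $pr\,\mathbb E[Q]\ge pk-\frac32H-2n$. Dividing by $pr\ge1$ completes the proof. □

## 5 Conclusion

The regret bound claimed for GAP fails for every $c_{min}<1$. For horizon-free policies, the best attainable factor is $\frac{v_{min}}{(1+\ln(1/c_{min}))v_{max}}$, and one random price attains it with regret independent of the budget. With a known horizon, the original factor is attainable for $c_{min}\ge3/7$ and unattainable for $c_{min}\le0.158$. We leave the range between these thresholds open.
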